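# Sharp Local Penalty Thresholds for the Short and Alternating Barzilai–Borwein Stepsizes in PenCF

Claude

*Autonomous unpublished manuscript*

**Abstract** The orthonormalization-free method PenCF of Xiao, Liu and Yuan is analyzed with stepsizes from a prescribed interval, but is run with Barzilai–Borwein (BB) stepsizes. We study how far its local convergence theorem extends to the latter. Consider a problem in at least three variables, a minimizer with positive definite Riemannian Hessian, and a penalty parameter $\beta$ above an explicit level $\beta_0$ that does not involve the conditioning. The answer depends on a coupling constant $\omega$, which cannot be bounded by upper bounds on the derivatives of the objective. The short BB stepsize has an exact threshold $\beta_*$, equal to $\omega/8$ up to the norm of the multiplier. Above it, PenCF converges locally R-linearly. Below it, an open set of starting points accumulating at the minimizer leads to infeasible limits. The alternating BB stepsize, which is the default of PenCF, converges locally if $\beta\ge\beta_0+\omega/4$. The constant $1/4$ is best possible: for every smaller constant, a cubic problem has a global minimizer at which the iteration is unstable.

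**Keywords** orthogonality constraint, Stiefel manifold, penalty parameter, Barzilai–Borwein stepsize

**Mathematics Subject Classification (2010)** 65F10, 65K05, 90C30

## 1 Introduction

We consider the problem

$$\min_{X\in\mathbb R^{n\times p}}\ f(X)\qquad\text{s.t.}\quad X^\top X=I_p \tag{1.1}$$

under the following assumption.

**Assumption 1 (blanket assumption)** *The Hessian $\nabla^2f$ exists and is locally Lipschitz continuous.*

Let $\Phi(M)=(M+M^\top)/2$ and $\Lambda(X)=\Phi(X^\top\nabla f(X))$. Xiao, Liu and Yuan [14] replace (1.1) by the minimization of

$$h(X)=f(X)-\tfrac12\langle\Lambda(X),X^\top X-I_p\rangle+\tfrac\beta4\|X^\top X-I_p\|^2$$

over a Frobenius ball $\mathcal B_K$ of radius $K>\sqrt p$. Since $\nabla h$ contains $\nabla^2f$, their first-order method PenCF uses the direction

$$D(X)=\nabla f(X)-X\Lambda(X)+\beta X(X^\top X-I_p)$$

and iterates

$$X_{k+1}=\mathcal P_{\mathcal B_K}(X_k-\eta_kD_k),\qquad D_k=D(X_k). \tag{1.2}$$

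Given an initial stepsize $\eta_0>0$, put $S_k=X_k-X_{k-1}$ and $Y_k=D_k-D_{k-1}$ for $k\ge1$. The *short* and *long* BB stepsizes [1] are

$$\eta_k^{\rm S}=\frac{\langle S_k,Y_k\rangle}{\langle Y_k,Y_k\rangle},\qquad \eta_k^{\rm L}=\frac{\langle S_k,S_k\rangle}{\langle S_k,Y_k\rangle}.$$

The *alternating* rule takes $\eta^{\rm S}_k$ for odd $k$ and $\eta^{\rm L}_k$ for even $k$. All three rules are tested in [14] without a line search, and the alternating rule is adopted as the default.

### 1.1 Existing results

The convergence theorems for PenCF [14, Theorems 3 and 4], and for its predecessor PLAM [7], confine the stepsizes to a prescribed interval. They do not cover the three rules above. Su and Huang [13] point out that the guarantees for PLAM and the landing method need stepsizes $O(1/\beta)$, and they avoid this restriction with a different algorithm.

The BB method is much better understood for gradient fields. Raydan [12] proved convergence on strictly convex quadratics, and Dai and Liao [4] proved an R-linear rate. Li and Sun [10] and Yang and Yuan [15] sharpened the rate. Local results for nonquadratic functions appear in [3, 4, 15]. These results need a symmetric Jacobian, and $D$ is in general not a gradient.

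For nonsymmetric systems, Dai, Liao and Li [5] treat linear equations in two variables. Spectral residual methods [8, 11] treat general systems with the help of a line search. Meli et al. [11] observe that the long stepsize can be arbitrarily large when the symmetric part of the Jacobian is indefinite. We know of no earlier theorem on the convergence or failure of (1.2) with BB stepsizes.

### 1.2 Contributions

Let $X^*$ be a local minimizer whose Riemannian Hessian has smallest eigenvalue $\tau>0$, and let $L$ bound the Hessian of the Lagrangian at $X^*$. Section 2 defines three explicit constants, which satisfy

$$\beta_0=\lambda_{\max}(\Lambda(X^*))+\tfrac32L,\qquad \omega\le L^2/\tau,\qquad |\beta_*-\omega/8|\le\|\Lambda(X^*)\|_2 .$$

For $\beta\ge\beta_0$ and $np\ge3$ we prove the following.

1. **An exact threshold for the short rule.** PenCF converges locally R-linearly if $\beta>\beta_*$. If $\beta<\beta_*$ and $\eta_0$ is small, it converges to an infeasible point from every start in a truncated open cone with vertex $X^*$. The other two rules are then unstable (Theorems 1 and 2).
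2. **The best constant for the alternating rule.** Every way of switching between the two stepsizes converges locally if $\beta\ge\beta_0+\omega/4$. For the alternating rule, $1/4$ cannot be replaced by a smaller number (Theorems 1 and 3).
3. **A remedy.** The short stepsize with a small positive floor converges locally for every $\beta\ge\beta_0$ (Theorem 1).

In particular, the conditions on $\beta$ in [14, Theorems 3 and 4] do not ensure local convergence for any of the three rules (Corollary 2). The sufficient conditions in terms of $\beta_0$ and $\omega$ also hold at nonisolated minimizers that satisfy Assumption 2 below.

### 1.3 Organization

Section 2 gives the definitions and a family of examples. Section 3 analyzes the Jacobian of $D$. Local convergence is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

### 1.4 Notation

We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a point of $\mathbb R^{n\times p}$ and the induced norm of an operator on that space, while $\|\cdot\|_2$ is the spectral norm of a matrix. The adjoint and pseudo-inverse of an operator $A$ are $A^\top$ and $A^\dagger$. The projection onto a set $\Omega$ is $\mathcal P_\Omega$, and $E_{ij}$ denotes a matrix unit.

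## 2 Preliminaries

### 2.1 Optimality conditions and constants

Fix a stationary point $X^*$ of (1.1). Thus $X^*$ is feasible and $\nabla f(X^*)=X^*\Lambda^*$, where $\Lambda^*=\Lambda(X^*)$. The tangent and normal spaces at $X^*$ are

$$\mathcal T=\{Z:\Phi(X^{*\top}Z)=0\},\qquad \mathcal N=\{X^*S:S=S^\top\}.$$

The Hessian of the Lagrangian is $H[Z]=\nabla^2f(X^*)[Z]-Z\Lambda^*$. Define

$$A=\mathcal P_{\mathcal T}H|_{\mathcal T},\qquad B=\mathcal P_{\mathcal T}H|_{\mathcal N},\qquad \Gamma[X^*S]=X^*(S\Lambda^*+\Lambda^*S).$$

Here $A$ is the Riemannian Hessian, and $\Gamma$ is a self-adjoint operator on $\mathcal N$.

**Assumption 2** *We have $A\succeq0$, and $X^*$ lies on a $C^1$ submanifold $\mathcal Z$ of stationary points of (1.1) whose tangent space at $X^*$ is $\ker A$.*

If $A\succ0$, as assumed in [14, Theorem 4], this holds with $\mathcal Z=\{X^*\}$. It also holds when $f(XQ)=f(X)$ for all orthogonal $Q$, as for the Kohn–Sham energy, provided $A$ is positive definite on the directions orthogonal to the orbit of $X^*$.

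Fix $L>0$ with $L\ge\|H\|$, and set

$$\beta_0=\lambda_{\max}(\Lambda^*)+\tfrac32L,\qquad \omega=\|B^\top A^\dagger B\|.$$

When $A\succ0$, we also set

$$\beta_*=\tfrac12\lambda_{\max}\big(\Gamma+\tfrac14B^\top A^{-1}B\big).$$

Weyl's inequality gives $|\beta_*-\omega/8|\le\|\Lambda^*\|_2$.

### 2.2 Local convergence and instability

If $D_k=0$, the iteration stops and the sequence is continued as a constant.

**Definition 1** *A stepsize rule is* locally R-linearly convergent *at $X^*$ if, for every compact interval $\mathcal I\subset(0,\infty)$, there are $r,c_0>0$ and $q\in(0,1)$ with the following property. Whenever $\|X_0-X^*\|\le r$ and $\eta_0\in\mathcal I$, the iterates (1.2) are well defined and satisfy*

$$\|X_k-X_\infty\|\le c_0q^k\|X_0-X^*\|$$

*for some stationary point $X_\infty$ of (1.1).*

*The rule is* unstable *at $X^*$ if, for some fixed $\eta_0>0$, starting points arbitrarily close to $X^*$ produce an iterate outside a fixed neighborhood of $X^*$.*

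An unstable rule is not locally R-linearly convergent.

Suppose that the projection is inactive at step $k$ and that $\eta_kD_k\ne0$. With $G_k=\int_0^1D'(X_k-t\eta_kD_k)\,dt$ we have

$$D_{k+1}=(I-\eta_kG_k)D_k,\qquad \eta^{\rm S}_{k+1}=\frac{\langle D_k,G_kD_k\rangle}{\|G_kD_k\|^2},\qquad \eta^{\rm L}_{k+1}=\frac{\|D_k\|^2}{\langle D_k,G_kD_k\rangle}. \tag{2.1}$$

Put $J=D'(X^*)$. The linearized stepsizes are

$$\psi^{\rm S}(g)=\frac{\langle g,Jg\rangle}{\|Jg\|^2},\qquad\psi^{\rm L}(g)=\frac{\|g\|^2}{\langle g,Jg\rangle}.$$

### 2.3 A family of examples

**Example 1** Let $n=3$, $p=2$ and $b,\tau\in(0,1]$. Writing $x^{(1)},x^{(2)}$ for the columns of $X$, define

$$f(X)=\tfrac\tau2\big(x_{12}^2+x_{21}^2+x_{31}^2+x_{32}^2\big)+\tfrac b2\,x_{31}\big(\|x^{(1)}\|^2-1\big)+\tfrac12\|x^{(2)}\|^2 .$$

The last two terms are constant on the feasible set. Hence $X^*=E_{11}+E_{22}$ is a global minimizer of (1.1). At this point $\Lambda^*=\operatorname{Diag}(0,1)$ and

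$$\langle Z,H[Z]\rangle=\tau(z_{12}^2+z_{21}^2+z_{31}^2+z_{32}^2)+2bz_{31}z_{11}.$$

Therefore $A=\tau I$ and $B[Z]=bz_{11}E_{31}$. Taking $L=b+\tau$, we obtain

$$\beta_0\le4,\qquad\omega=b^2/\tau,\qquad\beta_*=\max\{1,\omega/8\}.$$

## 3 Analysis of the Search Direction

We write elements of $\mathcal T\oplus\mathcal N$ as pairs $g=(u,v)$.

**Lemma 1** *With $C=2\beta I-\Gamma$, we have*

$$J=\begin{pmatrix}A&B\\0&C\end{pmatrix}.$$

*If $A\succ0$, the form $\langle g,Jg\rangle$ is positive definite for $\beta>\beta_*$ and takes a negative value for $\beta<\beta_*$.*

*Proof* Let $M=X^{*\top}Z$ and $S=\Phi(M)$. Differentiation gives

$$J[Z]=H[Z]-X^*\Phi\big(M^\top\Lambda^*+X^{*\top}\nabla^2f(X^*)[Z]\big)+2\beta X^*S.$$

Substituting $X^{*\top}\nabla^2f(X^*)[Z]=X^{*\top}H[Z]+M\Lambda^*$ yields

$$J[Z]=\mathcal P_{\mathcal T}H[Z]+X^*(2\beta S-S\Lambda^*-\Lambda^*S),$$

which is the block form. If $A\succ0$, the minimum of $\langle g,Jg\rangle$ over $u$ is $\langle v,(C-\frac14B^\top A^{-1}B)v\rangle$. This proves the second assertion. ∎

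**Remark 1** The block $B$ is the price of omitting $\nabla^2f$ from $\nabla h$. Indeed, the derivative of $\nabla h-D$ at $X^*$ is $Z\mapsto-H[X^*S]-\Gamma[X^*S]$, whose tangent part cancels $B$. If $H\succeq0$, a Schur complement argument gives $\omega\le L$. Large values of $\omega/L$ therefore require an indefinite $H$.

The eigenvectors of $J$ need not be orthogonal. The next lemma supplies the Rayleigh quotient bounds that orthogonality provides in the symmetric case.

**Lemma 2** *Suppose $A\succeq0$ and $\beta\ge\beta_0$. Then $J$ is diagonalizable with nonnegative eigenvalues, and $\ker J=\ker A$. Let $\lambda_1<\dots<\lambda_\ell$ be its positive eigenvalues, and let $V_i$ be the sum of the eigenspaces of $\lambda_i,\dots,\lambda_\ell$. Every nonzero $g\in V_i$ satisfies:*

*(a) $\langle g,Jg\rangle\le\frac{3}{2\lambda_i}\|Jg\|^2$;*

*(b) $\langle g,Jg\rangle>0$ if $\beta\ge\beta_0+\omega/8$;*

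*(c) $\langle g,Jg\rangle>\frac{\lambda_i}2\|g\|^2$ if $\beta\ge\beta_0+\omega/4$.*

*Proof* Let $c=\lambda_{\min}(C)=3L+2(\beta-\beta_0)$. Since $\|A\|,\|B\|\le L$, the operator $T=\sum_{j\ge0}A^jBC^{-j-1}$ satisfies

$$AT+B=TC,\qquad\|T\|\le\frac L{c-L}\le\frac12.$$

In the coordinates $(u-Tv,v)$, the operator $J$ becomes $A\oplus C$. This proves the first assertions.

Write $\lambda=\lambda_i$, and let $\Pi$ be the spectral projector of $A$ for $[\lambda,\infty)$. Then $(u,v)\in V_i$ exactly when $u-Tv\in\operatorname{range}\Pi$ and $v$ lies in the spectral subspace of $C$ for $[\lambda,\infty)$. In particular,

$$\|(I-\Pi)u\|\le\tfrac12\|v\|\qquad\text{for }(u,v)\in V_i. \tag{3.1}$$

For (a), write $Jg=(u',v')\in V_i$. Then

$$g=\big(A^\dagger\Pi(u'-Tv')+TC^{-1}v',\ C^{-1}v'\big).$$

Since $\|A^\dagger\Pi\|\le1/\lambda$ and $\|C^{-1}v'\|\le\|v'\|/\lambda$, we get

$$\lambda\langle g,Jg\rangle\le\|u'\|^2+\|u'\|\|v'\|+\|v'\|^2\le\tfrac32\|Jg\|^2.$$

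For (b) and (c), let $g=(u,v)$. If $v=0$, then $\langle g,Jg\rangle\ge\lambda\|g\|^2$, so assume $v\neq0$. By (3.1), the component of $u$ in $\ker A$ has norm at most $\|v\|/2$. Completing the square on the range of $A$ gives

$$t\langle u,Au\rangle+\langle u,Bv\rangle\ge-\Big(\frac\omega{4t}+\frac L2\Big)\|v\|^2\qquad(t>0). \tag{3.2}$$

With $t=1$ and $c\ge3L+\omega/4$, this proves (b).

In (c) we have $c\ge3L+\omega/2$. If $\lambda\le L$, then (3.1) and (3.2) give

$$\begin{aligned}\langle g,Jg\rangle-\tfrac\lambda2\|g\|^2&=\big(\tfrac12\langle u,Au\rangle+\langle u,Bv\rangle\big)+\tfrac12\langle u,(A-\lambda I)u\rangle+\langle v,(C-\tfrac\lambda2I)v\rangle\\&\ge\big(-\tfrac\omega2-\tfrac L2-\tfrac\lambda8+c-\tfrac\lambda2\big)\|v\|^2>0.\end{aligned}$$

If $\lambda>L$, then $\lambda\ge3L$ and $\Pi=0$, so $\|u\|\le\|v\|/2$. Hence

$$\langle g,Jg\rangle\ge(\lambda-L/2)\|v\|^2\ge\tfrac56\lambda\cdot\tfrac45\|g\|^2>\tfrac\lambda2\|g\|^2.\qquad∎$$

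## 4 Local Convergence

The next lemma adapts the induction over eigenvalues of Raydan [12] and Dai and Liao [4], in the form used by Li and Sun [10].

**Lemma 3** *In the setting of Lemma 2, let $\Psi$ be continuous and homogeneous of degree zero on $V_1\setminus\{0\}$, with $\Psi<2/\lambda_i$ on $V_i\setminus\{0\}$ for every $i$. Let $0<\eta_-<\eta_+$. Then there are $c_1>0$ and $q\in(0,1)$, independent of $m$, such that $\|g_m\|\le c_1q^m\|g_0\|$ for all nonzero $g_0,\dots,g_m\in V_1$ satisfying*

$$g_{k+1}=(I-\eta_kJ)g_k,\quad\eta_k\in[\eta_-,\eta_+]\quad(0\le k<m),\qquad\eta_k\le\Psi(g_{k-1})\quad(1\le k<m).$$

*Proof* Let $\Pi_i$ be the spectral projector of $J$ for $\lambda_i$, and put $\Pi_{<i}=\sum_{j<i}\Pi_j$. By compactness, there is $0<\epsilon<\min\{1,\eta_-\lambda_1\}$ such that, for every $i$ and every nonzero $g\in V_1$,

$$\|\Pi_{<i}g\|\le\epsilon\|g\|\quad\Longrightarrow\quad\lambda_i\Psi(g)\le2-\epsilon.$$

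Put $q=1-\epsilon$ and $R=1+\eta_+\|J\|$, and normalize $\|g_0\|=1$.

Assume that $\|\Pi_{<i}g_k\|\le c'q^k$ for all $k$, which is trivial for $i=1$. Let $1\le k<m$. If $\|\Pi_{<i}g_{k-1}\|\le\epsilon\|g_{k-1}\|$, then $\eta_k\lambda_i\in[\epsilon,2-\epsilon]$, and so $\|\Pi_ig_{k+1}\|\le q\|\Pi_ig_k\|$. Otherwise,

$$\|g_{k+1}\|\le R^2\|g_{k-1}\|\le R^2c'q^{k-1}/\epsilon.$$

Induction on $k$ gives

$$\|\Pi_ig_k\|\le\|\Pi_i\|\max\{R/q,\ R^2c'/(\epsilon q^2)\}\,q^k.$$

Induction on $i$ completes the proof. ∎

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\beta\ge\beta_0$. Each of the following rules is locally R-linearly convergent at $X^*$:*

*(i) the short rule, if $\beta\ge\beta_0+\omega/8$, or if $A\succ0$ and $\beta>\beta_*$;*

*(ii) any rule with $\eta_k\in\{\eta_k^{\rm S},\eta_k^{\rm L}\}$ for all $k\ge1$, if $\beta\ge\beta_0+\omega/4$;*

*(iii) the rule $\eta_k=\max\{\eta^{\rm S}_k,\underline\eta\}$, for any fixed $0<\underline\eta<1/(\beta-\lambda_{\min}(\Lambda^*))$.*

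*Proof* Take $\Psi=\psi^{\rm S}$, $\psi^{\rm L}$ and $\max\{\psi^{\rm S},\underline\eta\}$ in the three cases, respectively. By Lemma 2 and the identity $\lambda_\ell=2(\beta-\lambda_{\min}(\Lambda^*))$, the hypothesis of Lemma 3 holds. In case (ii), the Cauchy–Schwarz inequality gives $0<\psi^{\rm S}\le\psi^{\rm L}$ on $V_1\setminus\{0\}$.

By Lemmas 1 and 2, the linearized stepsizes of the rule on $V_1\setminus\{0\}$ form a compact subset of $(0,\infty)$. Choose $[\eta_-,\eta_+]\subset(0,\infty)$ containing this set and $\mathcal I$ in its interior.

For $X\notin\mathcal Z$ near $X^*$, let $\bar X$ be a nearest point of $\mathcal Z$. As $X\to X^*$, we have $D(X)=(J+o(1))(X-\bar X)$. Moreover, the directions of $X-\bar X$ accumulate only in $(\ker J)^\perp$. Hence all zeros of $D$ near $X^*$ lie in $\mathcal Z$, and $D(X)/\|D(X)\|$ accumulates only in $\operatorname{range}J=V_1$.

Now let $X_k$ be sufficiently close to $X^*$, with $D_k\ne0$ and $\eta_k\in[\eta_-,\eta_+]$. The projection is then inactive. By (2.1), $\eta_{k+1}$ is well defined and belongs to $[\eta_-,\eta_+]$.

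As in [3, 4], we transfer a finite-step contraction from the linear iteration. Choose $m$ with $c_1q^m<1/2$. We claim that

$$\|D_{k+m}\|\le\tfrac12\|D_k\| \tag{4.1}$$

whenever $X_k$ is close enough to $X^*$ and $\eta_k\in[\eta_-,\eta_+]$.

If not, take a sequence of violating runs with $X_k\to X^*$. Pass to a subsequence on which the choices between the two stepsizes are fixed, and on which $\eta_{k+j}$ and $D_{k+j}/\|D_k\|$ converge for $0\le j\le m$. Denote the limits of the latter by $g_j$. By (2.1), they obey the linear recursion of Lemma 3, with $g_0\in V_1$, $\|g_0\|=1$ and $\|g_m\|\ge1/2$. No $g_j$ is therefore zero, and the limiting stepsizes are at most $\Psi(g_{j-1})$. This contradicts Lemma 3.

As long as the iterates stay in the neighborhood where (4.1) holds, $\|D_k\|$ decays geometrically. The total length of the steps is then $O(\|D_0\|)=O(\|X_0-X^*\|)$. For $X_0$ close enough to $X^*$, the iterates therefore never leave that neighborhood. They converge as required by Definition 1 to a zero of $D$, which lies in $\mathcal Z$. ∎

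## 5 Lower Bounds on the Penalty Parameter

### 5.1 Failure below $\beta_*$

The short stepsize vanishes on the cone $\langle g,Jg\rangle=0$. This cone is a familiar source of stagnation for restarted minimal residual iterations; see, for example, [6]. We show that part of it attracts the BB iteration. Put

$$q_1(g)=\langle g,Jg\rangle,\qquad q_2(g)=\|Jg\|^2+\langle g,J^2g\rangle.$$

**Lemma 4** *Suppose $A\succ0$, $np\ge3$ and $\beta_0\le\beta<\beta_*$. Then there is $\bar g$ with $\|J\bar g\|=1$, $q_1(\bar g)=0$ and $0<q_2(\bar g)\le1/5$.*

*Proof* Brickman's theorem [2] states that two real quadratic forms map the unit sphere of a Euclidean space of dimension at least three onto a convex subset of $\mathbb R^2$. Apply it to $(q_1,q_2)$ with the Euclidean norm $g\mapsto\|Jg\|$. It suffices to show that the origin is an interior point of the image.

Otherwise, $\mu q_1+\nu q_2\ge0$ everywhere for some $(\mu,\nu)\ne0$. The form $q_1$ is positive on eigenvectors of $J$, and by Lemma 1 it is negative at some $g_0$. Hence $\nu\ne0$.

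Let $\chi(t)=q_1(e^{-tJ}g_0)$. Then $\chi'(t)=-q_2(e^{-tJ}g_0)$, so $e^{-\mu t/\nu}\chi(t)$ is monotone. As $t\to\pm\infty$, the direction of $e^{-tJ}g_0$ tends to an eigenvector of $J$. Thus $\chi(t)>0$ for all large $|t|$, whereas $\chi(0)<0$. This contradicts monotonicity. ∎

**Theorem 2** *Suppose Assumption 1 holds, $A\succ0$, $np\ge3$ and $\beta_0\le\beta<\beta_*$. There are $\sigma,r_0,c_2>0$ and a nonempty bounded open set $\mathcal O\subset\mathbb R^{n\times p}$ such that the following hold for every $\eta_0\in(0,\sigma]$.*

*(i) Let $X_0=X^*+re$ with $e\in\mathcal O$ and $0<r\le r_0$. Under the short rule, the stepsizes are positive and summable, and $X_k$ converges to a point $X_\infty$ with*

$$\|X_\infty^\top X_\infty-I_p\|\ge c_2r,\qquad\|D(X_\infty)\|\ge c_2r.$$

*The orthonormal polar factor of $X_\infty$ is not a stationary point of (1.1).*

*(ii) The long and alternating rules are unstable at $X^*$. More precisely, starting points arbitrarily close to $X^*$ give $\|X_2\|=K$ and $\|X_3\|=K$, respectively.*

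*Proof* Take $\bar g$ from Lemma 4, and put $\theta=q_2(\bar g)$ and $\bar e=J^{-1}\bar g$.

Both components of $\bar e$ are nonzero. Indeed, if $\bar e\in\mathcal T$, then $\bar g\in\mathcal T$. If $\bar e\in\mathcal N$, then $\bar g=(B\bar e,C\bar e)$ with $\|B\bar e\|\le\|C\bar e\|/3$. Either case gives $q_1(\bar g)>0$.

Rescale by $X_k=X^*+re_k$, and define

$$d_r(e)=\frac{D(X^*+re)}r,\qquad G_r(e,\eta)=\int_0^1d_r'\big(e-t\eta d_r(e)\big)\,dt,\qquad F_r(e,\eta)=\frac{\langle d_r,G_rd_r\rangle}{\|G_rd_r\|^2}.$$

While the projection is inactive, $e_{k+1}=e_k-\eta_kd_r(e_k)$. If also $\eta_k\neq0$, then $\eta^{\rm S}_{k+1}=F_r(e_k,\eta_k)$.

The derivative $D'$ is locally Lipschitz. Hence, as $r\to0$, the differences $d_r(e)-Je$ and $G_r-J$ tend to zero on bounded sets, together with their Lipschitz constants. Near $(\bar e,0)$, the same holds for $F_r-\phi$, where $\phi(e)=\psi^{\rm S}(Je)$. Moreover,

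$$\phi(\bar e)=0,\qquad\langle\nabla\phi(\bar e),\bar g\rangle=\theta.$$

Put $\epsilon=\theta/10$. It follows that there is a closed ball $\mathcal U$ centered at $\bar e$ such that

$$\big|F_r(e-\eta d_r(e),\eta')-F_r(e,\eta)+\theta\eta\big|\le\epsilon(|\eta|+|\eta'|) \tag{5.1}$$

for $e\in\mathcal U$ and all sufficiently small $r,|\eta|,|\eta'|$. Shrink $\mathcal U$ so that $\mathcal P_{\mathcal T}e$ and $\mathcal P_{\mathcal N}e$ do not vanish on it.

For small $\sigma>0$, consider the segment $e(t)=\bar e+t\sigma\bar g/\theta$ with $|t|\le2$. On it, $\phi(e(t))=t\sigma+O(\sigma^2)$. Choose a small open ball $\mathcal O$ around $e(2)$, and then $r_0$, so that the following hold for $r\le r_0$ and $0<\eta_0\le\sigma$:

- $F_r(\cdot,\eta_0)\in(\sigma,3\sigma)$ on $\mathcal O$;
- $F_r(e(-2),\eta_0)<-\sigma$;
- $|F_r(\cdot,\eta_0)|<3\sigma$ on the segment.

(i) Let $t_k=\eta_{k+1}/\eta_k$, so that $t_0>1$. As long as the stepsizes are positive and (5.1) applies,

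$$1-\epsilon-\frac{\theta+\epsilon}{t_k}\le t_{k+1}\le1+\epsilon-\frac{\theta-\epsilon}{t_k}.$$

Since $\theta\le1/5$, the left inequality preserves $t_k\ge1/2$. The right one gives $t_k\le1+\epsilon$ for $k\ge1$, and then $t_k\le1-\theta/2$ for $k\ge2$. Thus

$$0<\eta_k\le4\sigma,\qquad\sum_k\eta_k\le4\sigma+8\sigma/\theta.$$

For $\sigma$ small enough, these bounds keep every $e_k$ in $\mathcal U$. By induction they hold for all $k$, and $e_k\to e_\infty\in\mathcal U$.

Up to terms $O(r^2)$, the constraint residual at $X_\infty$ is $2r\Phi(X^{*\top}e_\infty)$, the direction $D(X_\infty)$ is $rJe_\infty$, and the polar factor is $X^*+r\mathcal P_{\mathcal T}e_\infty$. Since $J$ is invertible, $X^*$ is an isolated stationary point. Decreasing $r_0$ if necessary proves (i).

(ii) By (2.1), $\eta^{\rm L}_{k+1}$ equals $1/F_r(e_k,\eta_k)$ times a positive factor bounded away from zero.

For the long rule, start at $e_0=e(t)$, and let $t_*$ be the largest zero of $t\mapsto F_r(e(t),\eta_0)$. As $t\downarrow t_*$, we have $\eta_1\to\infty$, while $d_r(e_1)$ stays away from zero. The trial point therefore leaves $\mathcal B_K$, and $\|X_2\|=K$.

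For the alternating rule, $\eta_1=F_r(e(t),\eta_0)$. By (5.1), the continuous function $t\mapsto F_r(e_1,\eta_1)$ differs from $\eta_1$ by less than $\sigma$. It is therefore negative at $t=-2$ and positive at $t=2$. At its largest zero $t_*$ we have $\eta_1\ne0$, since otherwise (5.1) would give $\theta\eta_0\le\epsilon\eta_0$. Hence $\eta_2\to\infty$ as $t\downarrow t_*$, and $\|X_3\|=K$ for $t$ slightly above $t_*$.

In both cases $r$ can be arbitrarily small. ∎

Theorems 1 and 2 combine into an exact criterion.

**Corollary 1** *Suppose Assumption 1 holds, $A\succ0$, $np\ge3$, $\beta\ge\beta_0$ and $\beta\ne\beta_*$. The short rule is locally R-linearly convergent at $X^*$ if and only if $\beta>\beta_*$.*

Theorem 2 applied to Example 1 gives the following.

**Corollary 2** *Let $\beta\ge4$. In Example 1 with $b=1$ and $\tau<1/(8\beta)$, none of the three BB rules is locally R-linearly convergent at the global minimizer $X^*$.*

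The objectives in Example 1 are cubics with uniformly bounded coefficients. Hence a single sufficiently large $\beta$ meets the lower bounds of [14, Theorems 3 and 4] for the whole family. By Corollary 2, those theorems cannot be extended to BB stepsizes by enlarging their numerical constants.

### 5.2 The constant $1/4$ for the alternating rule

For $\beta>\beta_*$, the form $q_1$ is positive definite and the mechanism of Theorem 2 disappears. We now construct a pattern of ten positive steps that repeats itself and amplifies the error.

Fix $\kappa\in(2,3)$. For small $\varepsilon>0$, put

$$\Delta=\varepsilon^2,\qquad\gamma=\sqrt{512}\,\kappa^2\varepsilon^{11},\qquad a=\gamma^2/\kappa,$$

and consider Example 1 with

$$\beta=1/\Delta,\qquad\tau=2\beta a,\qquad b=2\beta\gamma(1-a). \tag{5.2}$$

Let $\mathcal V=\operatorname{span}\{E_{31},E_{11},E_{22}\}$, which contains $X^*$. For $X\in\mathcal V$ we have $\nabla f(X)\in\mathcal V$, and both $X^\top X$ and $\Lambda(X)$ are diagonal. Hence $D(\mathcal V)\subset\mathcal V$.

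By Lemma 1, the operator $J/(2\beta)$ has eigenvalues $a$, $1$ and $1-\Delta$ on $\mathcal V$. The corresponding eigenvectors are $E_{31}$, $\gamma E_{31}+E_{11}$ and $E_{22}$.

We first study the linear recursion $g_{k+1}=(I-\eta_kJ)g_k$, with $\eta_k=\psi^{\rm S}(g_{k-1})$ for odd $k$ and $\eta_k=\psi^{\rm L}(g_{k-1})$ for even $k\ge2$. Write

$$g_k=\xi_k\big(E_{31}+y_k(\gamma E_{31}+E_{11})+w_kE_{22}\big),\qquad W_k=w_k^2,\qquad s_k=2\beta\eta_k. \tag{5.3}$$

Define

$$(P_j,R_j)=\begin{cases}(a+\gamma y_j,\ (1-\Delta)W_j),&j\text{ even},\\(1+\gamma y_j,\ W_j),&j\text{ odd},\end{cases}\qquad Q_j=y_j(y_j+\gamma P_j),$$

$$N_j(\lambda)=(a-\lambda)P_j+(1-\lambda)Q_j+(1-\Delta-\lambda)R_j. \tag{5.4}$$

Then $\xi_j^2N_j(\lambda)$ is the inner product of $(J/(2\beta)-\lambda I)g_j$ with $Jg_j/(2\beta)$ for even $j$, and with $g_j$ for odd $j$. Consequently $1-\lambda s_{j+1}=N_j(\lambda)/N_j(0)$, which gives

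$$\frac{y_{j+2}}{y_{j+1}}=\frac{N_j(1)}{N_j(a)},\quad\frac{w_{j+2}}{w_{j+1}}=\frac{N_j(1-\Delta)}{N_j(a)},\quad\frac{\xi_{j+2}}{\xi_{j+1}}=\frac{N_j(a)}{N_j(0)},\quad s_{j+1}=\frac{P_j+Q_j+R_j}{N_j(0)}. \tag{5.5}$$

Call $(y_0,w_0,s_0)$ the *state* at time $0$. It determines

$$y_1=y_0\frac{1-s_0}{1-as_0},\qquad w_1=w_0\frac{1-(1-\Delta)s_0}{1-as_0},$$

and hence the three numbers

$$z=\frac{y_1}\gamma,\qquad\rho=-\frac{y_1}{\Delta y_0},\qquad U=\Big(1+\frac1z\Big)^2\frac{W_1}{\overline W},\qquad\text{where }\ \overline W=\frac{\kappa^{5/2}\gamma^6\varepsilon}8.$$

For small $\delta>0$, let $\mathcal K$ be the set of states with

$$|2z+1|\le4\delta,\qquad|\rho-1|\le\delta^2,\qquad W_0\le\varepsilon^{32},\qquad|\log U|\le\delta.$$

This set is compact, because $(z,\rho)$ determines $(y_0,s_0)$ continuously.

**Lemma 5** *Choose $\delta$ sufficiently small, and then $\varepsilon$ sufficiently small. From every state in $\mathcal K$, the state $(y_{10},w_{10},s_{10})$ is well defined. Denote its three numbers by $z',\rho',U'$. Then:*

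*(a) $|2z'+1|<4\delta$, $|\rho'-1|<\delta^2$ and $W_{10}<\varepsilon^{32}$;*

*(b) $|\log U'-13\log U|<\delta$;*

*(c) $|\xi_{10}/\xi_0|>1$, and $1/2<s_k<5/a$ for $0\le k\le10$.*

*Proof* Say that a quantity has *order* $i$ if its absolute value lies between two positive multiples of $\varepsilon^i$, uniformly on $\mathcal K$. Thus $\Delta$, $\gamma$ and $a$ have orders $2$, $11$ and $22$.

The table below is obtained one row at a time. The orders in rows $0$ and $1$ come from the definition of $\mathcal K$. Inserting the orders of row $j$ into (5.4) gives its last three entries, with relative error $O(\varepsilon)$. By (5.5), these entries carry the orders of row $j+1$ to row $j+2$.

| $j$ | order of $y_j$ | order of $W_j$ | $N_j(a)$ | $N_j(1)$ | $N_j(1-\Delta)$ |
|---|---|---|---|---|---|
| 0 | 9 | $\ge32$ | $y_0^2$ | $-\gamma y_0$ | $\Delta y_0^2-\gamma y_0$ |
| 1 | 11 | 67 | $y_1^2+\gamma y_1$ | $-1$ | $-1$ |
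| 2 | 13 | 71 | $y_2^2$ | $-a$ | $-a$ |
| 3 | −9 | 27 | $y_3^2$ | $-1$ | $\Delta y_3^2$ |
| 4 | −13 | 19 | $y_4^2$ | $-\gamma y_4$ | $\Delta y_4^2$ |
| 5 | 5 | 23 | $y_5^2$ | $-1$ | $-1$ |
| 6 | 29 | 27 | $W_6$ | $-a$ | $-a$ |
| 7 | 19 | 7 | $W_7$ | $-1$ | $-1$ |
| 8 | 14 | −3 | $W_8$ | $-\Delta W_8$ | $-a$ |
| 9 | 7 | −17 | $W_9$ | $-\Delta W_9$ | $-1$ |
| 10 | 9 | 33 | | | |
| 11 | 11 | 67 | | | |

Only two entries contain two terms of equal order, and neither suffers cancellation:

$$\Delta y_0^2-\gamma y_0=\Delta y_0^2(1+\rho/z),\qquad y_1^2+\gamma y_1=-\tfrac{\gamma^2}4\big(1-(2z+1)^2\big).$$

Write $\doteq$ for equality up to a factor $1+O(\delta^2)$, with a constant depending only on $\kappa$. We take $\varepsilon$ so small that the errors in the table are absorbed in this factor. Rows $0$ to $4$ give

$$y_2\doteq\gamma\Delta,\quad y_3\doteq\frac{4\Delta}\gamma,\quad y_4\doteq-\frac4{\kappa\gamma\Delta},\quad y_5\doteq\frac\gamma{4\kappa\Delta^3},\quad y_6\doteq\frac{\gamma^3}{16\Delta^2},$$

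$$W_6\doteq W_1\cdot\Delta^2\Big(1+\frac1z\Big)^2\cdot\frac{16}{\gamma^4}\cdot\frac1{\kappa^2\Delta^4}\cdot\Delta^4=2\sqrt\kappa\,\gamma^2\varepsilon^5U.$$

Rows $5$ to $7$ give

$$W_7\doteq\frac{W_6}{y_5^4},\qquad W_8\doteq\frac{a^2}{W_6y_5^4},\qquad W_9\doteq\frac{a^2y_5^4}{W_6^3},\qquad y_9\doteq-\frac{ay_6y_5^2}{W_6^2}.$$

Rows $8$ and $9$, together with $\gamma^2=512\kappa^4\Delta^{11}$, then give

$$y_{11}\doteq\Delta^2y_9\doteq-\frac{\gamma^3}{1024\kappa^4\Delta^{11}U^2}=-\frac\gamma{2U^2},\qquad W_{11}\doteq\frac{a^2}{W_8^2W_9}\doteq\frac{W_6^5y_5^4}{a^4}\doteq\overline WU^5.$$

Therefore $z'\doteq-1/(2U^2)$ and $U'\doteq U^5(2U^2-1)^2$. It follows that

$$|2z'+1|\le2\delta+O(\delta^2),\qquad\log U'=13\log U+O(\delta^2).$$

Row $9$ gives $\rho'=1+O(\varepsilon)$, and row $10$ gives $W_{10}=O(\varepsilon^{33})$. This proves (a) and (b).

For (c), note that $s_0=1+O(\varepsilon^2)$ and $N_j(0)=N_j(a)+a(P_j+Q_j+R_j)$. The table shows that $N_j(0)/N_j(a)=1+O(\varepsilon)$ for $j\ne1$, while $N_1(0)\doteq a-\gamma^2/4=a(1-\kappa/4)$. Hence

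$$\frac{\xi_{10}}{\xi_0}\doteq-\frac\kappa{4-\kappa},\qquad s_2\doteq\frac4{(4-\kappa)a}.$$

Since $2<\kappa<3$, we get $|\xi_{10}/\xi_0|>1$ and $1/2<s_2<5/a$. By (5.5), the steps $s_1,s_4,s_5,s_9,s_{10}$ equal $1+O(\varepsilon)$. The steps $s_3,s_6,s_7,s_8$ are positive and have orders $-4,-10,-5,-7$. This proves (c). ∎

**Theorem 3** *Let $0\le\alpha<1/4$ and $\hat\beta>0$. There are $b,\tau\in(0,1]$ and*

$$\beta>\max\{\hat\beta,\ \beta_*,\ \beta_0+\alpha\omega\}$$

*such that the alternating rule is unstable at the global minimizer $X^*$ of Example 1. The initial stepsize is less than $1/\beta$. All stepsizes used by the escaping runs, up to their escape, lie in $[1/(4\beta),\,5/\tau]$.*

*Proof* Choose $\kappa\in(2,3)$ with $2\kappa\alpha<1$, and use the parameters (5.2). As $\varepsilon\to0$, we have $b,\tau\to0$ and $\beta\to\infty$, while $\omega=2\kappa\beta(1-a)^2$ and $\beta_0\le4$. The inequality for $\beta$ therefore holds for small $\varepsilon$. Fix $\delta$ and $\varepsilon$ for which Lemma 5 holds as well.

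The map $D|_{\mathcal V}$ is a local diffeomorphism at $X^*$. We can thus describe PenCF on $\mathcal V$ near $X^*$ by writing $D_k$ in the form (5.3). In the linear recursion, all denominators and stepsizes up to time $10$ are nonzero on the compact set $\mathcal K$. By (2.1), as $\xi_0\to0$, the stepsizes of PenCF, its state at time $10$ and the ratio $\xi_{10}/\xi_0$ converge to those of the linear recursion, uniformly on $\mathcal K$.

The inequalities in Lemma 5 are strict. Hence there are $r_1>0$ and $\mu>1$ such that PenCF itself satisfies (a)–(c), with $|\xi_{10}|\ge\mu|\xi_0|$, whenever its state is in $\mathcal K$ and $0<|\xi_0|\le r_1$. The projection is inactive during these steps, and their outcome depends continuously on the initial data. Since $10$ is even, the same statement applies at the times $10,20,\dots$.

Choose $\rho=1$ and $z=-1/2$. This fixes $y_0$ and

$$s_0=\frac{1+\Delta}{1+a\Delta},$$

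so that $\eta_0=s_0/(2\beta)<1/\beta$. Now $w_1=w_0\Delta(\Delta+a)/(1-a)$. There is therefore a compact interval $\mathcal I_0$ of values $w_0>0$ on which $\log U$ runs from $-\delta$ to $\delta$. On this interval $W_0$ has order $59$, so the states belong to $\mathcal K$, provided $\varepsilon$ was chosen small enough.

Fix any $\xi_0\in(0,r_1]$. We claim that, for some $w_0\in\mathcal I_0$, the states at the times $0,10,20,\dots$ stay in $\mathcal K$ until $|\xi_{10j}|$ first exceeds $r_1$.

Suppose not. We use a standard nested interval argument. Assume that $\mathcal I_j\subset\mathcal I_0$ is a compact interval with the following properties: the states at the times $0,10,\dots,10j$ lie in $\mathcal K$, and the value of $\log U$ at time $10j$ is $-\delta$ at one endpoint and $\delta$ at the other.

By supposition, $|\xi_{10j}|\le r_1$ on $\mathcal I_j$. By (b), the value of $\log U$ at time $10(j+1)$ is below $-\delta$ at one endpoint and above $\delta$ at the other. By continuity, there is a subinterval $\mathcal I_{j+1}$ on which it stays in $[-\delta,\delta]$ and takes the two extreme values at the endpoints. By (a), the corresponding states lie in $\mathcal K$.

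The intervals thus exist for every $j$. On $\mathcal I_j$ we have $r_1\ge|\xi_{10j}|\ge\mu^j\xi_0$, which is impossible for large $j$. The claim follows.

The inequality $|\xi_{10j}|>r_1$ places $X_{10j}$ outside a neighborhood of $X^*$ that does not depend on $\xi_0$. On the other hand, $X_0\to X^*$ as $\xi_0\to0$. Hence the rule is unstable. The bounds on the stepsizes follow from (c) and $\tau=2\beta a$. ∎

**Remark 2** In Theorem 3, the Riemannian Hessian is a multiple of the identity and the symmetric part of $J$ is positive definite. The short rule converges locally on the same instance by Theorem 1. The instability persists if one takes absolute values of the BB quotients, or truncates them to any interval containing $[1/(4\beta),5/\tau]$.

## 6 Conclusion

Omitting the Hessian from $\nabla h$ makes the Jacobian of the PenCF direction block triangular. The off-diagonal block does not affect the eigenvalues, but it does affect the BB quotients. For $\beta\ge\beta_0$, at minimizers with positive definite Riemannian Hessian and with $np\ge3$, this leads to the exact threshold $\beta_*$ for the short rule. For the alternating rule it leads to the sufficient condition $\beta\ge\beta_0+\omega/4$, whose constant is optimal. A small positive floor on the short stepsize removes the dependence on $\omega$.

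Some cases remain open. We do not decide the boundary case $\beta=\beta_*$. For the pure long rule, our results only place the best coefficient of $\omega$ between $1/8$ and $1/4$. The instability statements concern escape from a fixed neighborhood, and not the later behavior of the iterates. Finally, the starting points in Theorems 2 and 3 are slightly infeasible, as [14, Theorems 3 and 4] permit. We do not know whether the same thresholds apply when $X_0$ must be exactly feasible.
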